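# A Least-Squares Proof of the Quadratic Convergence of the Iri–Imai Method at an Optimal Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iri and Imai proved that their multiplicative barrier function method for linear programming, with exact line search, converges quadratically near a unique nondegenerate optimum. A short proof of this theorem is given under the same standing assumptions. One linear relation among the constraints turns the Newton equation into a least-squares problem, which the direction toward the optimum almost solves. No change of coordinates, determinant or eigenvalue estimate is needed. The proof applies near every optimal vertex, degenerate or not.

**Key Words.** Linear programming, Interior method, Multiplicative barrier function, Quadratic convergence, Least squares.

## 1. Introduction

Newton's method converges quadratically near a minimum at which the function is smooth and its Hessian is nonsingular. The method of Iri and Imai [4] lies outside this setting. It applies Newton's method, with a line search, to an affine analogue of Karmarkar's potential function [5], and the infimum is approached on the boundary of the feasible region, where the function is not defined. The main theorem of [4], its Proposition 5.1, says that the convergence is nevertheless quadratic when the optimum is unique and nondegenerate.

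The proof in [4] puts the problem in basis form and rescales it by the current iterate. It then bounds the eigenvalues of the rescaled Hessian through its trace and a Binet–Cauchy expansion of its determinant. The local behavior of the method was studied further by Tsuchiya and Tanabe [8]. Tsuchiya [7] established quadratic convergence for degenerate problems, and Tütüncü [9] did so for a primal-dual variant. On the global side, Iri [3] proved that the method is polynomial, and Sturm and Zhang [6] improved the iteration bound.

We show here that the spectral analysis can be omitted. After completing a square, the Newton direction minimizes an explicit sum of squares. Near an optimal vertex this sum is small for a vector pointing at the vertex, so it is small for the Newton direction too. The required estimates can then be read off from its terms.

Two ingredients come from [4] and are proved again below: the expression of the Hessian as a sum of squares, and the estimate for the line search. Least-squares descriptions of interior directions are familiar (see, e.g., [2]), and comparison with the direction toward an optimum occurs in both [4] and [5]. Our contribution is the use of identity (3.5), which makes this comparison sharp enough to give the quadratic rate. In view of [7] and [8], we claim no priority for the extension to degenerate vertices.

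Sections 2–4 describe the problem, the barrier function and the algorithm. The theorem is Proposition 5.1, and nothing after it is needed for its proof.

## 2. Problem

Let $c,a_1,\dots,a_m$ be affine functions on $\mathbf R^n$. We minimize $c$ over

$$X=\{x\in\mathbf R^n\mid a_i(x)\ge 0\ (i=1,\dots,m)\}.$$

The standing assumptions of [4] are in force throughout. Some point satisfies all the constraints strictly, the minimum of $c$ over $X$ is $0$, and:

(i) $c>0$ in $\operatorname{Int}X$;

(ii) the set $\hat X$ of optimal solutions is bounded;

(iii) at an optimal vertex, at least one constraint is inactive.

An optimal vertex exists by (ii). We fix any one, $\hat x$, and put

$$I=\{i\mid a_i(\hat x)=0\},\qquad k=m-|I|\ge 1 .$$

Because $\hat x$ is a vertex, the gradients $\nabla a_i$ $(i\in I)$ span $\mathbf R^n$. They need not be independent, and $\hat x$ need not be the only optimum. The Euclidean norm is written $\|\cdot\|$.

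## 3. The Barrier Function and Its Derivatives

For $x\in\operatorname{Int}X$, put

$$F(x)=c(x)^{m+1}\Big/\prod_{i=1}^m a_i(x),\qquad \eta=\frac{\nabla F(x)}{F(x)},\qquad H=\frac{\nabla^2F(x)}{F(x)} .$$

We describe a direction $v\in\mathbf R^n$ at $x$ by the linear forms

$$\gamma(v)=\frac{\nabla c\cdot v}{c(x)},\qquad \alpha_i(v)=\frac{\nabla a_i\cdot v}{a_i(x)},\qquad u_i=\gamma-\alpha_i,\qquad S=\sum_{i=1}^m u_i ,$$

and write $u=(u_1,\dots,u_m)$. Along the direction $v$,

$$f(t)\equiv\frac{F(x+tv)}{F(x)}=\frac{(1+t\gamma)^{m+1}}{\prod_i(1+t\alpha_i)} . \tag{3.1}$$

Logarithmic differentiation at $t=0$ gives

$$\eta\cdot v=f'(0)=\gamma+S, \tag{3.2}$$

$$v^{\mathrm T}Hv=f''(0)=(\gamma+S)^2-(m+1)\gamma^2+\sum_i(\gamma-u_i)^2=S^2+\|u\|^2 . \tag{3.3}$$

We next express $\gamma$ in terms of $u$. Put $\mu_i=1/(k\,a_i(\hat x))$ for $i\notin I$. Since the active gradients span $\mathbf R^n$, we can fix real numbers $\mu_i$ $(i\in I)$ such that $\sum_{i=1}^m\mu_i\nabla a_i=0$. The function $\sum_i\mu_ia_i$ is then constant, and its value at $\hat x$ is $1$. Thus the weights

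$$\lambda_i=\mu_i\,a_i(x)\qquad(i=1,\dots,m) \tag{3.4}$$

satisfy $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\alpha_i(v)=0$. Consequently

$$\gamma(v)=\lambda\cdot u(v)\qquad\text{for every }v. \tag{3.5}$$

**Proposition 3.1.** *At every $x\in\operatorname{Int}X$ the matrix $H$ is positive definite, and the Newton direction $\xi=-H^{-1}\eta$ minimizes*

$$R(v)=(1+S(v))^2+\|u(v)+\lambda\|^2 .$$

*Proof.* By (3.3), $v^{\mathrm T}Hv\ge0$, and equality forces $u=0$. In that case $\gamma=0$ by (3.5), so every $\alpha_i$ vanishes and $v=0$. Hence $H$ is positive definite, and $\xi$ minimizes $2\eta\cdot v+v^{\mathrm T}Hv$. By (3.2), (3.3) and (3.5), this function equals

$$2\lambda\cdot u+2S+S^2+\|u\|^2=R(v)-1-\|\lambda\|^2 .\qquad\square$$

## 4. Algorithm

An iteration replaces $x\in\operatorname{Int}X$ by

$$x^+=x+t^*\xi,$$

where $t^*$ minimizes $F$ along the ray. Starting from $x^{(0)}\in\operatorname{Int}X$, this produces the sequence $x^{(\nu+1)}=(x^{(\nu)})^+$.

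Let us check that the step is defined. By (3.2),

$$\eta\cdot(\hat x-x)=-1-\sum_i \frac{a_i(\hat x)}{a_i(x)}<0, \tag{4.1}$$

so $\eta\neq0$. Take $v=\xi$ in (3.1), and let $\bar t\le\infty$ be the step at which the ray leaves $X$. Then $f$ is strictly convex on $[0,\bar t)$ and $f'(0)<0$.

If the ray leaves $X$ at an optimal point, then $f(t)\to0$ as $t\to\bar t$. In this case we put $t^*=\bar t$, and the algorithm stops at an optimum.

Otherwise $f(t)\to\infty$ as $t\to\bar t$. This is clear for finite $\bar t$. For $\bar t=\infty$ it follows from (3.1), because (ii) then forces $\gamma>0$. Thus $t^*$ is the unique zero of $f'$ in $(0,\bar t)$.

## 5. Convergence

**Proposition 5.1.** *Under the assumptions of Section 2, let $\hat x$ be any optimal vertex and $k$ the number of constraints inactive there. There are constants $C,\delta_0>0$ such that every $x\in\operatorname{Int}X$ with $\|x-\hat x\|\le\delta_0$ satisfies*

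$$\|x^+-\hat x\|\le C\|x-\hat x\|^2\qquad\text{and}\qquad |t^*-k|\le C\|x-\hat x\| .$$

*In particular, if $x^{(\nu)}$ converges to $\hat x$, it does so quadratically.*

The theorem of [4] is the first inequality in the case where $\hat X=\{\hat x\}$ and $|I|=n$.

*Proof.* Let $\delta=\|x-\hat x\|$ be small. All implied constants depend only on the problem, on $\hat x$ and on the fixed numbers $\mu_i$. By (3.4), $\lambda=\hat\lambda+O(\delta)$, where $\hat\lambda_i=0$ for $i\in I$ and $\hat\lambda_i=1/k$ for $i\notin I$.

*The direction.* For the trial vector $v=(\hat x-x)/k$ we have

$$u_i(v)=-\frac{a_i(\hat x)}{k\,a_i(x)} ,$$

which is exactly $0$ for $i\in I$ and is $-1/k+O(\delta)$ for $i\notin I$. Thus $u(v)+\lambda=O(\delta)$ and $1+S(v)=O(\delta)$. Proposition 3.1 gives

$$\|u(\xi)+\lambda\|^2\le R(\xi)\le R(v)=O(\delta^2), \tag{5.1}$$

so $u(\xi)=-\hat\lambda+O(\delta)$. From now on $\gamma$, $\alpha_i$ and $u$ are evaluated at $\xi$. Since $\gamma=\lambda\cdot u$, $\|\hat\lambda\|^2=1/k$ and $\alpha_i=\gamma-u_i$, we obtain

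$$\gamma=-\frac1k+O(\delta),\qquad \alpha_i=\begin{cases}-1/k+O(\delta)&(i\in I),\\ O(\delta)&(i\notin I).\end{cases} \tag{5.2}$$

*The step.* The ray leaves $X$ at $\bar t=-1/\min_i\alpha_i$, and it meets the hyperplane $c=0$ at $T=-1/\gamma\ge\bar t$. By (5.2), both numbers are $k+O(\delta)$. If $t^*<\bar t$, then, because $\alpha_i\ge-1/\bar t$ for all $i$,

$$0=\frac{f'(t^*)}{f(t^*)}=\frac{(m+1)\gamma}{1+t^*\gamma}-\sum_i\frac{\alpha_i}{1+t^*\alpha_i}\le-\frac{m+1}{T-t^*}+\frac{m}{\bar t-t^*}.$$

This rearranges to $\bar t-t^*\le m(T-\bar t)$, which also holds if $t^*=\bar t$. Hence $t^*=k+O(\delta)$.

*The new point.* For $i\in I$ we have $a_i(x)=O(\delta)$ and, by (5.2), $1+t^*\alpha_i=O(\delta)$. Therefore

$$\nabla a_i\cdot(x^+-\hat x)=a_i(x^+)=a_i(x)\,(1+t^*\alpha_i)=O(\delta^2)\qquad(i\in I).$$

These fixed gradients span $\mathbf R^n$, so $\|x^+-\hat x\|=O(\delta^2)$. $\square$

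The formulas of Section 3 also give global linear convergence of $F$, which Proposition 5.2 of [4] obtains only under an approximation hypothesis. Rigorous results of this kind are due to Iri [3] and to Sturm and Zhang [6], and the logarithmic estimate below follows the pattern of [5]. We include the argument because it is short.

**Proposition 5.2.** *Under the assumptions of Section 2, for every $x\in\operatorname{Int}X$, either $x^+$ is optimal or $F(x^+)\le e^{-1/36}F(x)$.*

*Proof.* Put $d=\hat x-x$ and $w=\sum_i a_i(\hat x)/a_i(x)>0$. The numbers $u_i(d)$ are nonpositive with sum $-w$, so $d^{\mathrm T}Hd\le2w^2$ by (3.3). Also $\eta\cdot d<-w$ by (4.1).

By the Cauchy–Schwarz inequality, $v=\xi/(\xi^{\mathrm T}H\xi)^{1/2}$ minimizes $\eta\cdot v$ subject to $v^{\mathrm T}Hv=1$. Comparing with $d$, we find for this $v$

$$S^2+\|u\|^2=1,\qquad \gamma+S\le-\tfrac1{\sqrt2}<-\tfrac12 .$$

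Let $s=1/9$. Then $1-s\gamma\ge1+s(S+\frac12)>0$, so $t=s/(1-s\gamma)$ is positive, and

$$1+t\gamma=\frac1{1-s\gamma},\qquad 1+t\alpha_i=\frac{1-su_i}{1-s\gamma}>0 .$$

Thus $x+tv\in\operatorname{Int}X$. Using (3.1) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we get

$$\begin{aligned}-\log f(t)&\ge\log\bigl(1+s(S+\tfrac12)\bigr)+\sum_i\log(1-su_i)\\ &\ge\frac s2-s^2\bigl[(S+\tfrac12)^2+\|u\|^2\bigr]\ge\frac s2-\frac{9s^2}4=\frac1{36}.\end{aligned}$$

The exact line search does at least as well as this step. $\square$

## 6. Some Remarks

*6.1. Where the Proof Is Shorter.* In [4] the error of the Newton direction is shown to solve a linear system with a small right-hand side. The inverse of the matrix must then be bounded uniformly, however close $x$ lies to the facets through $\hat x$. The basis form, the rescaling, the determinant and the trace all serve this purpose.

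Here (5.1) controls $u(\xi)$ directly, and (3.5) recovers $\gamma$ and the $\alpha_i$ from $u$ with coefficients that are affine in $x$. No inverse remains to be estimated. The same identity also replaces the separate proof of strict convexity in [4, Proposition 3.3].

This comparison is with the text of [4]. We have not examined the proofs in [7] and [8], and we use nothing from them.

*6.2. A Unique Optimum.* If $\hat X=\{\hat x\}$, convergence to $\hat x$ need not be assumed. Fix $r>0$. By compactness of $\{x\in X\mid\|x-\hat x\|=r\}$ and convexity of $X$, there are $p,q>0$ such that

$$c(x)\ge p\|x-\hat x\|,\qquad a_i(x)\le q\|x-\hat x\|\qquad(x\in X,\ \|x-\hat x\|\ge r).$$

Hence $F\ge p^{m+1}q^{-m}r$ at all interior points at distance at least $r$ from $\hat x$. By Proposition 5.2 the iterates eventually stay within distance $r$ of $\hat x$. So from every interior starting point the algorithm either stops at $\hat x$ or, by Proposition 5.1, converges to it quadratically.

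When $\hat X$ has positive dimension, Proposition 5.1 applies near each of its vertices. It makes no assertion near the other points of $\hat X$; for general degenerate problems see [7].

*6.3. The Forms $u_i$.* We have $F=c\big/\prod_i(a_i/c)$, and $-u_i$ is the logarithmic differential of $a_i/c$. These ratios are the slacks after a projective transformation that sends the hyperplane $c=0$ to infinity. Bayer and Lagarias [1] used that transformation to interpret Karmarkar's algorithm as a Newton method. It explains the choice of variables in Section 3, although the proof does not depend on it.
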